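\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}
\title{Evicting a Stealthy Attacker from an Attack Graph with Limited Resources: Polylogarithmic Bounds for Periodic Defense}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stealthy takeover under resource constraints has been analyzed mostly for independent nodes. We study an attacker who moves laterally through an arbitrary directed attack graph and keeps each foothold until the node carrying it is reset. Attack steps are instantaneous, both players have budgets, and the attacker sees every reset. The defender sees nothing and minimizes the long-run value held by the attacker. For $N$ nodes and $k$ valuable footholds, we prove that every randomized defense can be replaced, within the same budget, by a deterministic schedule with aligned power-of-two periods that loses at most $O(\log N\cdot\log(2\min\{k,N\}))$ times as much. A schedule within this factor of the optimum can be computed in time $3^k$ times a polynomial, or in quasi-polynomial time with a further factor $O(\log 2k)$. For $k=1$, one linear program gives the factor $2\lceil\log_2N\rceil+6$. This is nearly tight: on a family of graphs with $k=1$ and size $2^{O(N\log N)}$, every deterministic defense loses $\Omega(\log N/\log\log N)$ times as much as a randomized one.
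\end{abstract}

\section{Introduction}

An Advanced Persistent Threat (APT) seldom reaches its goal in one step. It enters through an exposed machine, moves laterally, and leaves implants and stolen credentials along the way. A defender who cannot detect the intrusion can still reimage machines and rotate keys on a schedule. The effect of such a reset, however, depends on what else has been reset, because a surviving implant may let the attacker return at almost no cost.

Zhang, Zheng and Shroff~\cite{zzs} introduced a game with $N$ nodes, an observable defender, a stealthy attacker and a budget for each player. They showed that periodic defense and i.i.d.\ attack are mutual best responses, and they computed a nearly optimal periodic commitment. Their nodes are independent. They left open the network setting, in which decisions about where and when to move interact.

In this paper, we solve the network problem with lateral movement up to polylogarithmic factors, for instantaneous attack steps. We keep the information structure and the defender's budget of~\cite{zzs}. The attack graph is arbitrary and may have cycles. Our benchmark is the best of \emph{all} feasible defenses, including randomized, correlated and non-stationary ones, against a fully adaptive attacker.

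A small example shows what changes on a network. Suppose that two servers can reinfect each other for free, while entering from outside is expensive. If the servers are never reset at the same instant, the attacker pays once and stays forever, however short their reset periods are. If they are reset together, the attacker pays in every period. Periodicity of each node therefore guarantees nothing. Resetting the whole system at once is not a solution either, since it can waste all but a $1/N$ fraction of the budget.

Our results use the following notions, which are defined formally in Sections~\ref{sec:model} and~\ref{sec:br}.
\begin{itemize}
\item A \emph{foothold} is a vertex of the attack graph, such as an account or an implant. It resides on a node, and a node may carry several footholds.
\item A \emph{target} is a foothold of positive value. There are $k$ targets.
\item In a \emph{nested defense}, each node is reset periodically, the periods differ by powers of two, and the phases are aligned.
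\end{itemize}

Our contributions, listed in Table~\ref{tbl:main}, are as follows.
\begin{itemize}
\item Every defense can be rounded to a nested defense within the same budget, increasing the loss by a factor $O(\log N\cdot\log(2\min\{k,N\}))$. The rounding uses only the average reset rates. Neither the rounding nor the factor depends on the arcs, the attack costs, the sizes of the values or the attacker's budget (Theorem~\ref{thm:main}).
\item We give an algorithm that finds a nested defense with this guarantee relative to the optimum. It runs in polynomial time for logarithmically many targets. For any number of targets, a variant runs in quasi-polynomial time and loses one more logarithm (Section~\ref{sec:seq}).
\item A nearly logarithmic factor is unavoidable for every deterministic defense, periodic or not, even with one target (Theorem~\ref{thm:lower}). The instances have exponentially many footholds per node. For a bounded number of targets, this determines the worst-case value of randomization, as a function of $N$, up to a factor $O(\log\log N)$.
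\end{itemize}

The model differs from~\cite{zzs} in two further ways. An attack step consumes resources but takes no time, as in~\cite{flipit,flipthem}, so a reset cannot interrupt it. Our main results also concern the zero-sum game in which moves are limited only by the budgets. Section~\ref{sec:move} adds move costs for the attacker, at the price of a larger defense budget.

\begin{table}[!t]
\centering
\caption{Main Results (Instantaneous Attack Steps)}
\label{tbl:main}
\footnotesize
\begin{tabular}{|c|c|c|}
\hline
Targets & Loss relative to optimum & Obtained by\\ \hline
$k$ & $O(\log N\log(2\min\{k,N\}))$ & time $3^k\,\mathrm{poly}$\\ \hline
$k$ & $O(\log N\log^2 2k)$ & quasi-polynomial time\\ \hline
$1$ & $2\lceil\log_2N\rceil+6$ & one linear program\\ \hline
$1$ & $\Omega(\log N/\log\log N)$ & every deterministic\\
 & in the worst case & defense\\ \hline
\end{tabular}
\end{table}

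Section~\ref{sec:related} reviews related work, and Section~\ref{sec:model} defines the game. Section~\ref{sec:br} studies the attacker's responses and proves the rounding theorem. Section~\ref{sec:seq} computes the defender's commitment. Section~\ref{sec:random} gives the lower bound, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

The FlipIt game~\cite{flipit} models the stealthy takeover of one resource. Laszka et al.~\cite{covert} studied a version with an observable defender, and~\cite{zzs} added multiple independent nodes and budgets. FlipThem~\cite{flipthem} compares independent and synchronized moves when the attacker needs all resources or any one of them. In these models, holding one node does not help the attacker to take another.

Several models include lateral movement. The closest is FlipNet~\cite{flipnet}, which extends FlipIt to a graph and studies the hardness and approximation of best responses. Banik et al.~\cite{flipdyn} study takeover games on graphs coupled to a dynamical system, and Kouam and Rass~\cite{kouam} study where to protect an attack graph against a stealthy intruder. Tan et al.~\cite{tan} optimize a static hardening of series-parallel graphs against one adaptive attack run. Collins et al.~\cite{collins} consider repeated cleaning of a network with noisy alerts and propose a mean-field heuristic. We know of no earlier approximation guarantee for reset schedules on general attack graphs that is measured against all randomized defenses.

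We borrow several ideas. Nested power-of-two schedules come from inventory theory~\cite{roundy}, and regular schedules for patrolling games are studied in~\cite{kst}. We use the heavy--light decomposition of Sleator and Tarjan~\cite{st}, multiplicative weights~\cite{ahk}, and the tree algorithms of~\cite{dw,gn}. The new parts are the two reductions between adaptive attacks and static trees (Lemmas~\ref{lem:snapshot} and~\ref{lem:execute}) and the lower bound.

\section{Game Model}\label{sec:model}

\subsection{Basic Model}

There are $N\ge2$ nodes and a finite directed graph $G=(V\cup\{s\},E)$. The vertex $s$ represents the outside world. It is always held by the attacker and has no incoming arcs. Each foothold $v\in V$ resides on a node $h(v)$ and has a value $r_v\ge0$ per unit of time. Exactly $k\ge1$ footholds have positive value. Each arc $e$ has a cost $a_e\ge0$.

Time is continuous, and initially only $s$ is held. A \emph{reset} of node $i$ takes all footholds on $i$ away from the attacker. If $e=(u,v)$ is an arc, $u$ is held and $v$ is not, then the attacker may \emph{capture} $v$ at cost $a_e$. It then keeps $v$ until $h(v)$ is reset, even if it loses $u$. At any instant, the resets take effect first, and the attacker may then make a sequence of captures.

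For a capture $x$, we write $t_x$, $e_x$ and $v_x$ for its time, arc and foothold. It is \emph{current} until $h(v_x)$ is next reset. Its \emph{parent} is the capture of the tail of $e_x$ that is current when $x$ is made; there is no parent if the tail is $s$. Thus, if $y$ is a child of $x$, then
\begin{equation}\label{eq:survive}
h(v_x)\text{ is not reset during }(t_x,t_y].
\end{equation}

\subsection{Defender's Problem}

The defender receives no feedback. A \emph{defense} $\sigma$ is therefore a random family of locally finite sets of positive reset times, one set per node, with an arbitrary joint law. Let $R_i(T)$ count the resets of node $i$ up to time $T$, and let $R(T)=(R_i(T))_i$. Given a budget $B>0$, the defense is \emph{feasible} if
\[
\limsup_{T\to\infty}\frac1T\sum_{i=1}^N\E R_i(T)\le B.
\]
A \emph{rate vector} of a feasible defense is any limit point $m$ of $\E R(T)/T$ as $T\to\infty$. One always exists, and it satisfies $\sum_i m_i\le B$. The defender commits to a feasible defense in order to minimize the loss defined next.

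\subsection{Attacker's Problem}

The attacker knows the law of $\sigma$, observes each reset when it occurs, knows what it holds, and may randomize. Its \emph{damage} over $[0,T]$ is the integral of the total value held. Its \emph{cost} is the sum of the costs of its captures. Given a budget $M>0$, let
\[
U_T(\sigma)=\sup\Big\{\tfrac1T\E[\text{damage}]:\ \E[\text{cost}]\le MT\Big\}.
\]
The \emph{loss} of $\sigma$ is $U(\sigma)=\limsup_{T\to\infty}U_T(\sigma)$. We write $\OPT$ for its infimum over feasible defenses.

\section{Best Responses}\label{sec:br}

In this section, we show that a nested defense can replace any defense. We use the constants
\begin{align*}
L&=\lceil\log_2N\rceil+2, & \Lambda&=1+\min\{L,\lfloor\log_2k\rfloor\},\\
\theta&=32\Lambda, & \beta&=48\Lambda(L+1),\\
K&=(L+1)M/2, & p_j&=2^{j-1}/B\quad(1\le j\le L).
\end{align*}

\subsection{Nested Defenses}

\begin{definition}
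A nested defense assigns a level $\ell(i)\in\{1,\dots,L\}$ to each node $i$ and resets $i$ at all positive multiples of $p_{\ell(i)}$. For $m\ge0$ with $\sum_im_i\le B$, the nested defense $\Pi(m)$ gives node $i$ the least level $j$ such that $1/p_j\le(m_i+B/N)/2$.
\end{definition}

Such a level exists because $1/p_L\le B/(2N)$. Summing over $i$ shows that $\Pi(m)$ is feasible. Moreover,
\begin{equation}\label{eq:four}
m_i\,p_{\ell(i)}\le4\qquad\text{for all }i.
\end{equation}
For $\ell(i)=1$ this follows from $m_i\le B$, and otherwise from the minimality of $\ell(i)$.

\begin{theorem}\label{thm:main}
In the game of Section~\ref{sec:model}, let $\sigma$ be any feasible defense and $m$ a rate vector of $\sigma$. Then
\[
U(\Pi(m))\le\beta\,U(\sigma).
\]
\end{theorem}

To prove this, we must turn an attack on $\Pi(m)$ into an attack on $\sigma$. The given attack may rely on the exact reset times and may use a different route each time. We first reduce it to a distribution over static trees. We then show how to maintain such a tree against arbitrary resets.

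\subsection{Attacker's Response to a Nested Defense}

Fix a nested defense $\Pi$. Put $\ell(v)=\ell(h(v))$ and $\ell(s)=L$. The \emph{layered graph} of $\Pi$ has vertices $(v,j)$ for $v\in V\cup\{s\}$ and $0\le j\le L$. It has two kinds of arcs:
\begin{enumerate}
\item for $e=(u,v)\in E$ and $j\ge1$, an arc $(u,j)\to(v,j)$ of weight $a_e/p_j$;
\item for $1\le j\le\ell(v)$, a \emph{drop} $(v,j)\to(v,j-1)$ of weight $0$.
\end{enumerate}
An arc in layer $j$ stands for an attack step repeated once per period $p_j$. A drop stands for a foothold kept throughout that period.

\begin{definition}
A plan for $\Pi$ is an arborescence in the layered graph, rooted at $(s,L)$, whose leaves have the form $(v,0)$ with $v$ a target. Its value $r(P)$ is the total value of these targets, and $w(P)$ is its total weight. The empty plan has value and weight zero.
\end{definition}

Let $W(\Pi)$ be the maximum of $\E r(P)$ over random plans with $\E w(P)\le K$.

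\begin{lemma}\label{lem:snapshot}
Suppose that an attack on $\Pi$ has expected damage $dT$ and expected cost $cT$ over $[0,T]$. Then there is a random plan with $\E r(P)=d$ and $\E w(P)\le(L+1)c/2$. In particular, $U(\Pi)\le W(\Pi)$.
\end{lemma}

\begin{proof}
Fix a realization of the attack and a time $\tau$. Let $F_\tau$ consist of the current captures of targets and all their ancestors. For $x\in F_\tau$, let $\lambda_\tau(x)$ be the least $j$ such that $(t_x,\tau]$ contains no multiple of $p_j$. Every multiple of $p_L$ resets all nodes, so such a $j\le L$ exists by~\eqref{eq:survive}. For each $x\in F_\tau$, select the copy of $e_x$ in layer $\lambda_\tau(x)$.

We claim that the selected arcs and the drops connect $(s,L)$ to $(v,0)$ for every target $v$ held at time $\tau$. All drops at $s$ exist. Let $y\in F_\tau$ be a child of $x$, and put $j=\lambda_\tau(x)$. Then $\lambda_\tau(y)\le j$. If the inequality is strict, a multiple of $p_{j-1}$ lies in $(t_x,t_y]$. By~\eqref{eq:survive}, $\ell(v_x)\ge j$, so all drops below $(v_x,j)$ exist. Similarly, if $x$ is current and $j\ge2$, then $v_x$ has survived a multiple of $p_{j-1}$, so $\ell(v_x)\ge j$. For $j=1$ this inequality is trivial. The claim follows.

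Using a fixed rule that ignores arc costs, choose a plan $P_\tau$ in this subgraph whose leaves are the held targets. Then
\[
w(P_\tau)\le\sum_{x\in F_\tau}a_{e_x}/p_{\lambda_\tau(x)}.
\]
For fixed $x$, the times with $\lambda_\tau(x)=1$ have measure at most $p_1$. For $j\ge2$, the times with $\lambda_\tau(x)=j$ lie between the first multiple of $p_{j-1}$ after $t_x$ and the first multiple of $p_j$ after $t_x$. They have measure at most $p_j/2$. Hence $x$ contributes at most $a_{e_x}(L+1)/2$ to $\int_0^Tw(P_\tau)\,d\tau$. Taking $\tau$ uniform in $[0,T]$ and averaging over realizations proves the lemma.
\end{proof}

\subsection{Attacker's Response to an Arbitrary Defense}

A general defense may reset the branches of a plan at different times. Repairing every loss at once could then pay for a shared arc once per branch. We therefore repair only selected branches at once and restore the others in batches.

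\begin{lemma}\label{lem:execute}
For every plan $P$ for $\Pi$, there are an attack, a constant $c_P$, and linear forms $X_P,Z_P$ on $\mathbb R^N$ with nonnegative coefficients such that, for every sequence of resets and every $T$,
\begin{align}
\text{damage}&\ge r(P)T-X_P(R(T)),\label{eq:damage}\\
\text{cost}&\le\theta w(P)T+Z_P(R(T))+c_P.\label{eq:cost}
\end{align}
Every $m\ge0$ satisfying~\eqref{eq:four} also satisfies
\begin{equation}\label{eq:forms}
X_P(m)\le\frac{4(\Lambda-1)}{\theta}\,r(P),\qquad Z_P(m)\le4w(P).
\end{equation}
\end{lemma}

\begin{proof}
Assume that $P$ is nonempty. Delete its drops, and call the remaining components in layers $1,\dots,L$ \emph{stages}. The \emph{entry} of a stage is the vertex of $G$ at its root. At least one drop of $P$ leaves each stage. Call one with the most leaves below it \emph{heavy}, and the others \emph{light}. The \emph{repair path} of the stage runs from its root to the tail of its heavy drop.

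A root-to-leaf path uses exactly $L$ drops. Each light drop at least halves the number of leaves below, so the path uses at most $\Lambda-1$ light drops.

Put $q_j=p_j/\theta$. The attacker acts at all nonnegative multiples of $q_1$ and at all reset times. It processes the layers in the order $L,\dots,1$. For each stage in layer $j$ whose entry is held, it does the following.
\begin{itemize}
\item If the time is a multiple of $q_j$, it \emph{refreshes} the stage: it traverses the stage from the root and captures every foothold that it does not hold.
\item Otherwise, if the foothold of the heavy drop is not held, it traverses the repair path in the same way.
\end{itemize}

For a leaf $(v,0)$, let $v_L,\dots,v_1=v$ be the vertices of $G$ at which its root path drops from layers $L,\dots,1$. For a stage $S$, let $u_S$ be the vertex of its heavy drop, and let $a_S$ be the cost in $G$ of its repair path. With the convention $m_{h(s)}=0$, define
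\begin{align*}
X_P(m)&=\sum_{\text{leaves }(v,0)}r_v\sum_{j:\text{ drop }j\text{ is light}}q_j\,m_{h(v_j)},\\
Z_P(m)&=\sum_{S}a_S\,m_{h(u_S)}.
\end{align*}

A stage in layer $j$ is refreshed at most $T/q_j+1$ times. Each repair of $S$ captures $u_S$, so there are at most $R_{h(u_S)}(T)+1$ repairs. This gives~\eqref{eq:cost}.

Next, fix a leaf and a time $\tau$. Put $\tau_j=q_j\lfloor\tau/q_j\rfloor$, so that $\tau_L\le\dots\le\tau_1\le\tau$. Suppose that, for each light drop $j$ above the leaf, $h(v_j)$ is not reset in $(\tau_j,\tau]$. We show by downward induction that $v_j$ is held throughout $[\tau_j,\tau]$, once layer $j$ has been processed at the instant in question. The entry of the relevant stage in layer $j$ is $s$ if $j=L$, and $v_{j+1}$ otherwise. It is therefore held throughout this interval, and $v_j$ is held after the refresh at $\tau_j$. If the drop is light, $v_j$ is not reset afterwards. If it is heavy, $v_j$ is recaptured at the instant of every reset.

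Thus the target $v_1$ is held at time $\tau$. One reset of $h(v_j)$ violates the hypothesis for drop $j$ on a set of times of measure at most $q_j$. This gives~\eqref{eq:damage}.

Finally, a drop from $(u,j)$ requires $\ell(u)\ge j$, so~\eqref{eq:four} implies $m_{h(u)}\le4/p_j$. Substituting into the two forms gives~\eqref{eq:forms}.
\end{proof}

Let $\mu$ be a distribution over plans for $\Pi$ with $\E_\mu w(P)\le K$, and write $W_\mu=\E_\mu r(P)$. If $W_\mu>0$, define the linear form
\[
g_\mu(m)=\frac{\E_\mu X_P(m)}{W_\mu}+\frac{\E_\mu Z_P(m)}{\theta K}.
\]

\begin{lemma}\label{lem:sep}
(a) If $m\ge0$ satisfies~\eqref{eq:four}, then $g_\mu(m)\le1/8$.

(b) If a feasible defense $\sigma$ has a rate vector $m^\star$ with $g_\mu(m^\star)\le1/2$, then $W_\mu\le\beta\,U(\sigma)$.
\end{lemma}

\begin{proof}
By~\eqref{eq:forms}, $g_\mu(m)\le4\Lambda/\theta=1/8$, which is (a).

For (b), draw $P$ from $\mu$ and run the attack of Lemma~\ref{lem:execute}. Consider horizons along which $\E R(T)/T\to m^\star$. The expected damage per unit time is at least $W_\mu/2-o(1)$. The expected cost per unit time is at most
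\[
\tfrac32\theta K+o(1)=\beta M/2+o(1).
\]
Run this attack with probability $2/\beta-o(1)$, and otherwise do nothing. The result meets the budget and has damage rate at least $W_\mu/\beta-o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:snapshot}, $U(\Pi(m))\le W(\Pi(m))$. If the right side is zero, we are done. Otherwise, let $\mu$ attain it. By~\eqref{eq:four} and Lemma~\ref{lem:sep}(a), $g_\mu(m)\le1/8$. Now apply Lemma~\ref{lem:sep}(b) with $m^\star=m$.
\end{proof}

\subsection{Move Costs}\label{sec:move}

Suppose that, as in~\cite{zzs}, a capture along $e$ also reduces the attacker's payoff by $C_e^A\ge0$. The attacker now maximizes expected damage minus expected move costs, per unit time and within its budget. Let $\Phi(\sigma)$ be the upper limit of this optimal payoff as $T\to\infty$. The damage rate of a best response is at least its payoff, so the next result compares a nested defense with the actual loss under $\sigma$.

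\begin{corollary}
Let $\sigma$ be feasible with rate vector $m$. Let $\Pi'$ be $\Pi(m)$ with all periods divided by $\beta$, so that it uses budget at most $\beta B$. For any horizon, an attack on $\Pi'$ that meets the budget and has nonnegative payoff has damage rate at most $2\Phi(\sigma)$.
\end{corollary}

\begin{proof}
Let $d$ be the damage rate, so the move-cost rate is at most $d$. The proof of Lemma~\ref{lem:snapshot} is unchanged by a common rescaling of the periods. Neither its plans nor the attack of Lemma~\ref{lem:execute} depend on arc costs, so both lemmas apply to $a$ and $C^A$ simultaneously.

We obtain a random plan of expected value $d$. Measured with the periods of $\Pi(m)$, its two expected weights are at most $(L+1)M/(2\beta)$ and $(L+1)d/(2\beta)$. Run it against $\sigma$ along the horizons that define $m$. By~\eqref{eq:damage}--\eqref{eq:forms} and $\theta+4\le36\Lambda$, the limiting damage rate is at least $7d/8$, the resource rate is at most $3M/8$, and the move-cost rate is at most $3d/8$. Hence $\Phi(\sigma)\ge d/2$.
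\end{proof}

\section{Sequential Game}\label{sec:seq}

We now compute a commitment for the game of Section~\ref{sec:model}, assuming rational input. Theorem~\ref{thm:main} does not say which rates to round. Lemma~\ref{lem:sep} supplies a way to search for them: if a random plan shows that $\Pi(m)$ is far from optimal, then $g_\mu$ separates $m$ from the rates of every good defense.

\subsection{Multiple Targets}

A \emph{$\rho$-oracle} takes a nested defense $\Pi$ and returns a distribution $\mu$ over its plans with $\E_\mu w(P)\le K$ and $W_\mu\ge W(\Pi)/\rho$. Write $g_\mu(m)=\sum_ig_{\mu,i}m_i$.

\begin{algorithm}
\caption{Nested Commitment for the Defender}\label{alg}
\begin{algorithmic}[1]
\State $y_i\gets1$ for all $i$
\For{$I=\lceil N\ln N\rceil$ rounds}
\State $m\gets By/\sum_iy_i$
\State $\mu\gets$ output of the oracle on $\Pi(m)$
\State \textbf{if} $W_\mu=0$ \textbf{then return} $\Pi(m)$
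\State $y_i\gets y_i(1+8Bg_{\mu,i}/N)$ for all $i$
\EndFor
\State \Return the $\Pi(m)$ of a round with least $W_\mu$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
With a $\rho$-oracle, Algorithm~\ref{alg} returns a feasible nested defense of loss at most $\rho\beta\,\OPT$.
\end{theorem}

\begin{proof}
In every round, $U(\Pi(m))\le\rho W_\mu$ by Lemma~\ref{lem:snapshot}. This settles the case of an early return. Otherwise, fix a feasible $\sigma$ with rate vector $m^\star$. By Lemma~\ref{lem:sep}(b), it suffices to find a round with $g_\mu(m^\star)\le1/2$. Suppose that there is none.

Since $p_L\le4N/B$, the vector with all entries $B/N$ satisfies~\eqref{eq:four} for every nested defense. Lemma~\ref{lem:sep}(a) therefore gives $8Bg_{\mu,i}/N\in[0,1]$. It also shows that each round multiplies $\sum_iy_i$ by $1+8g_\mu(m)/N\le1+1/N$.

We have $y_i\ge1$, $\sum_im_i^\star\le B$, and $\ln(1+z)\ge z\ln2$ on $[0,1]$. At termination, it follows that
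\[
\ln N+\frac IN\ \ge\ \sum_i\frac{m_i^\star}{B}\ln y_i\ >\ \frac{4I\ln2}{N}.
\]
This contradicts $I\ge N\ln N$.
\end{proof}

\begin{corollary}
A nested defense of loss at most $\beta\,\OPT$ can be found in time $3^k$ times a polynomial in the input length. One of loss at most $O(\beta\log2k)\,\OPT$ can be found in quasi-polynomial time.
\end{corollary}

\begin{proof}
The Dreyfus--Wagner recursion~\cite{dw}, which also applies to directed graphs, finds a lightest plan for every set of targets in the first time bound. The upper concave hull of their weight--value pairs yields an optimal $\mu$ supported on at most two plans. This is a $1$-oracle.

For the second claim we use the following result of Ghuge and Nagarajan~\cite[Thm.~2.9]{gn}. Given a directed integer metric, a root, a weight budget and polynomially bounded integer rewards, one can find in quasi-polynomial time an arborescence within the budget whose reward is within a factor $O(\log k')$ of optimal. Here $k'$ is the number of vertices of an optimal solution. In the metric closure of the layered graph, we may take $k'\le2k$.

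Clear denominators. Try the budget $0$ and every power of two up to twice the total weight. For each budget, discard the targets that cannot be reached within it. Round the remaining values down to multiples of $r_{\max}/(2k)$, where $r_{\max}$ is the largest of them. This loses at most half the optimum and, after scaling, makes the rewards polynomially bounded.

Every plan $P$ is now matched by a computed plan of weight at most $2w(P)$ and value at least $r(P)/O(\log2k)$. Using the matched plans with half their original probabilities meets the budget $K$. Thus the best mixture of the computed plans and the empty plan is an $O(\log2k)$-oracle.

In both cases, $g_\mu$ depends only on the input and the levels. All numbers in the algorithm therefore have polynomial length.
\end{proof}

\subsection{A Single Target}

Suppose that there is one target $v^\star$, of value $1$ and reachable from $s$. Let $\delta(u,v)$ be the least cost of a path from $u$ to $v$ in $G$. Consider the linear program
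\begin{equation}\label{eq:lp}
\begin{aligned}
\max_{m,z}\quad&z_{v^\star}\\
\text{s.t.}\quad&z_v\le z_u+\delta(u,v)\,m_{h(v)},\\
&z_s=0,\quad m\ge0,\quad\textstyle\sum_im_i\le B.
\end{aligned}
\end{equation}
The first constraint ranges over all $u\in V\cup\{s\}$ and $v\in V$ with $\delta(u,v)<\infty$.

\begin{theorem}\label{thm:single}
Let $m$ be optimal in~\eqref{eq:lp}, with objective value $z^\star$, and read $M/0$ as $\infty$. Then
\[
\OPT\ge\min\Big\{1,\frac M{z^\star}\Big\},\qquad
U(\Pi(m))\le\frac{2(L+1)M}{z^\star}.
\]
Consequently, $U(\Pi(m))\le(2\lceil\log_2N\rceil+6)\,\OPT$.
\end{theorem}

\begin{proof}
For fixed rates, the maximum of $z_{v^\star}$ is the distance from $s$ to $v^\star$ under the lengths $\delta(u,v)m_{h(v)}$. Hence, for any feasible defense with rate vector $m'$, there are $s=u_0,u_1,\dots,u_n=v^\star$ with
\[
\sum_i\delta(u_{i-1},u_i)\,m'_{h(u_i)}\le z^\star.
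\]
At time $0$ and at every reset, let the attacker go through $i=1,\dots,n$ and, if $u_i$ is not held, take it along a cheapest path from $u_{i-1}$. The target is then always held. Along the horizons that define $m'$, the cost rate is at most $z^\star+o(1)$. Running this attack with the largest affordable probability gives the first bound.

A nonempty plan for $\Pi(m)$ is a path with drops at $v_L,\dots,v_1=v^\star$. Put $v_{L+1}=s$. By~\eqref{eq:four} and the constraints of~\eqref{eq:lp},
\[
w(P)\ge\frac14\sum_{j=1}^L\delta(v_{j+1},v_j)\,m_{h(v_j)}\ge\frac{z^\star}4.
\]
A random plan of expected weight at most $K$ is thus nonempty with probability at most $4K/z^\star$. Lemma~\ref{lem:snapshot} gives the second bound. The last claim follows because the loss never exceeds $1$.
\end{proof}

\section{Randomized Strategies}\label{sec:random}

For independent nodes, randomization is of no use in our game. Suppose that each node has one foothold and all arcs leave $s$. Holding $v$ permanently costs at most $a_{(s,v)}m_{h(v)}$ per unit time against any defense with rates $m$. Against the periodic defense with these rates, each capture buys at most $1/m_{h(v)}$ units of time. Hence the periodic defense is at least as good. With lateral movement this fails, and the factor in Theorem~\ref{thm:single} is nearly the best possible.

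\begin{theorem}\label{thm:lower}
For infinitely many $N$, there is an acyclic instance with $N$ nodes, $2^{O(N\log N)}$ footholds and one target in which every feasible deterministic defense $\sigma$ satisfies
\[
U(\sigma)\ge\frac12\ge\frac{\ln N}{2304\ln\ln N}\,\OPT.
\]
\end{theorem}

Fix an integer $b\ge4$. For $j=1,\dots,b$, create $n_j=b^{j-1}$ nodes of \emph{class} $j$. Set $B=b$, $M=32$ and $D=8n_b$. For every sequence of $D$ nodes, repetitions allowed, attach to $s$ a separate directed path of $D$ footholds that reside on these nodes in order. All arcs of the paths have cost $1$. The class of a foothold is the class of its node.

A foothold on a path is \emph{$j$-full} if its position is at least $n_j$, and it and its $n_j-1$ nearest predecessors all have class at most $j$. It is an \emph{exit} if it is $j$-full for all but at most $b/4$ indices $j$. Every exit has an arc of cost $0$ to the target $v^\star$, which has value $1$ and resides on the node of class $1$.

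An attacker who knows the schedule can choose a path on which it stands on a safe node at every reset. It advances at constant speed, and each step contributes to fullness at all scales. Against random resets, the path must be chosen before the reset times are known, and we show that the scales must then be paid for separately.

\begin{lemma}\label{lem:det}
In this instance, every feasible deterministic defense has loss at least $1/2$.
\end{lemma}

\begin{lemma}\label{lem:rand}
In this instance, some feasible randomized defense has loss at most $36M/b$.
\end{lemma}

The proofs are in the Appendix. Since $b^{b-1}\le N\le b^b$ and $b\ge4$, we have $b\le\ln N$ and hence $b\ge\ln N/\ln\ln N$. The graph has $DN^D+1$ footholds, with $D\le8N$. The two lemmas therefore imply Theorem~\ref{thm:lower}.

\section{Conclusion}\label{sec:conclusion}

We have studied budgeted defense against stealthy lateral movement with instantaneous attack steps. On every attack graph, aligned power-of-two periods come within a factor $O(\log^2N)$ of the best randomized defense. For a bounded number of targets, the factor is $O(\log N)$, the schedule can be found in polynomial time, and the worst-case factor cannot be improved by more than $O(\log\log N)$ without randomization. We do not know whether the second logarithm is necessary for many targets, or whether a randomized defense within a constant factor can be computed efficiently. Attack steps that take time and can be interrupted are not covered by our results.

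\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:det}}

\begin{proof}
Fix a rate vector $m$ of the defense and a sequence of horizons that defines it. Let $i_j$ be a node of least rate in class $j$. Then
\begin{equation}\label{eq:classes}
\sum_jn_jm_{i_j}\le b.
\end{equation}

Divide time into slots, with slot $\nu=0,1,\dots$ starting at time $\nu/32$. Let $\kappa_\nu$ be the largest $j$ such that $i_j$ is reset in $(\nu/32,(\nu+1)/32]$, or $0$ if there is none. The attacker knows these numbers in advance. Assign the node $i_{\min\{\kappa_\nu+1,b\}}$ to slot $\nu$. Split the slots into runs, starting a new run at each multiple of $D$ and after each slot with $\kappa_\nu=b$.

For each run, the attacker chooses a path whose sequence of nodes begins with the assigned nodes. At the start of each slot, it captures the next foothold on that path, unless it already holds it. If $\kappa_\nu<b$, this foothold survives up to and including the start of the next slot, so the next capture is legal. The attacker also captures $v^\star$ whenever it can. Using only the complete slots in $[0,T]$, it spends at most $32T$.

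Call $j$ \emph{good} for slot $\nu$ if $(\nu\bmod D)\ge n_j-1$ and $\kappa_{\nu'}<j$ for the $n_j$ slots $\nu'$ ending with $\nu$. These slots then lie in one run and have nodes of class at most $j$. So the foothold of slot $\nu$ is $j$-full. The fraction of slots for which $j$ is not good is at most
\[
\frac{n_j}D+\frac{n_j}{32}\sum_{j'\ge j}m_{i_{j'}}+o(1).
\]
Sum over $j$, using $\sum_{j\le j'}n_j\le2n_{j'}$ and~\eqref{eq:classes}. The average number of indices that are not good is at most
\[
\frac14+\frac b{16}+o(1)\le\frac b8+o(1).
\]
By Markov's inequality, at least a $1/2-o(1)$ fraction of the slots have at most $b/4$ such indices. In each of these slots, the foothold is an exit, and $\kappa_\nu<b$ because some index is good. The target is therefore held throughout the slot.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rand}}

\begin{proof}
Run independent Poisson clocks of orders $1,\dots,b$. The clock of order $j<b$ has rate $1/n_j-1/n_{j+1}$, and the clock of order $b$ has rate $1/n_b$. Thus clock $j$ has rate at least $1/(2n_j)$. A ring of order $j$ resets all nodes of class at most $j$. Each node of class $j$ is reset at rate $1/n_j$, so the total rate is $b$ and the defense is feasible.

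The rings of order at least $j$ divide time into left-closed intervals, which we call \emph{$j$-epochs}. By~\eqref{eq:survive}, we have the following fact.
\begin{quote}
$(\ast)$ A current capture of a $j$-full foothold and its $n_j-1$ nearest ancestors all lie in the current $j$-epoch.
\end{quote}

Fix an attack on $[0,T]$. Let $C$ be its cost, which is the number of captures on the paths. Let $H$ be the time during which it holds $v^\star$. We prove that $\E H\le36\,\E C/b$.

Every ring resets $v^\star$. Hence, while $v^\star$ is held, the parent $x$ of its current capture is still current, and $v_x$ is an exit. If $v_x$ is $j$-full, let $Q_j$ consist of $x$ and its $n_j-1$ nearest ancestors. Let $f_j$ be the first foothold after $v_x$ on its path whose class exceeds $j$, if there is one.

There are at least $b-1-b/2\ge b/4$ indices $j\ge2$ for which $v_x$ is both $j$-full and $(j-1)$-full. Call such an index
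\begin{itemize}
\item \emph{open} if $f_j$ does not exist or is not held;
\item \emph{recent} if $f_j$ is held and its current capture lies in the current $(j-1)$-epoch;
\item \emph{old} if $f_j$ has been held since before that epoch.
\end{itemize}
Let $A_1$ be the time integral of the number of recent indices. Let $A_2$ be the time integral of the number of open or old indices. Both numbers are zero when $v^\star$ is not held. Then
\begin{equation}\label{eq:split}
bH/4\le A_1+A_2.
\end{equation}

\emph{Recent indices.} Call a capture a \emph{$j$-crossing} if its foothold has class greater than $j$ and the preceding foothold is $j$-full. Every capture of $f_j$ is a $j$-crossing.

Distinct $j$-crossings have disjoint sets of $n_j$ nearest ancestors. For different footholds, this holds because neither lies among the $n_j$ predecessors of the other. For the same foothold, a ring of order greater than $j$ separates the two captures, and $(\ast)$ applies. There are therefore at most $C/n_j$ such crossings.

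Index $j$ can be recent only between a $j$-crossing and the next ring of order at least $j-1$. Capture times are stopping times, so this wait has conditional mean $n_{j-1}$. Consequently,
\begin{equation}\label{eq:recent}
\E A_1\le\sum_{j=2}^b\frac{n_{j-1}}{n_j}\,\E C\le\E C.
\end{equation}

\emph{Open and old indices.} Consider a ring of order $i$ in $(0,T]$. If, just before it, $i$ is open or $i+1$ is old, place one charge on each of the $n_i$ captures in $Q_i$. This condition is predictable. Clock $i$ has rate at least $1/(2n_i)$, and each order $i$ accounts for at most two indices. The expected number of charges is therefore at least $\E A_2/4$.

We claim that each capture $y$ is charged at most twice. Count $y$ among its own descendants. Let $J(y)$ be the largest class of any descendant of $y$ over the whole play. We first show that if a ring of order $i$ charges $y$, then $i\ge J(y)-1$.

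Case 1: $i$ is open. By $(\ast)$, $y$ lies in the $i$-epoch that this ring ends. If a descendant of $y$ had captured $f_i$, then $f_i$ would still be held, because its class exceeds $i$. So no descendant of $y$ has reached $f_i$, and all its descendants so far have class at most $i$. The ring removes them all. Hence $J(y)\le i$.

Case 2: $i+1$ is old. By $(\ast)$, $f_{i+1}$ has been held since before $y$ was made. It cannot be captured again until a ring of order greater than $i+1$ occurs. Until then, every descendant of $y$ is either on the path before $f_{i+1}$ or at $v^\star$, and so has class at most $i+1$. Such a ring removes them all. Hence $J(y)\le i+1$.

By $(\ast)$, $y$ is charged at most once by rings of any one order, and in particular of order $J(y)-1$. A ring of order at least $J(y)$ leaves $y$ with no current descendant, after which $y$ is never charged again. This proves the claim, and so $\E A_2\le8\,\E C$.

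Combining this with~\eqref{eq:split} and~\eqref{eq:recent} gives $\E H\le36\,\E C/b\le36MT/b$.
\end{proof}

\end{document}
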